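\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Regret Minimization in Population Network Games:\\ A Short Proof of Convergence to Equilibria}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Whether large populations of learners with different initial states settle at an equilibrium is a basic question in multi-agent learning. Hu et al.\ showed that smooth regret matching converges to the unique quantal response equilibrium in weighted zero-sum population network games, and to a compact connected set of such equilibria in weighted potential ones. We give a short, self-contained proof that treats both classes at once. Integrating the regret update shows that every agent plays, up to an error of order $1/t$, the logit response to the time average of play. Along the direction of that response, a zero-sum game satisfies the same identity as a potential game. A single integration then yields convergence, in continuous and in discrete time. The argument uses only calculus and compactness.
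\end{abstract}

\section{Introduction}

\IEEEPARstart{A}{central} aim of multi-agent learning is to predict where simple adaptive rules lead. Regret matching \cite{hart2000} is among the best known of these rules. Its classical guarantees concern the empirical distribution of play, and they leave open the behavior of the policies actually in use. The question is harder in large populations, whose members start from different regrets and hence play different policies.

Wang et al.~\cite{wang2022} studied \emph{smooth regret matching}, in which each agent applies the softmax function to its average regrets. Hu et al.~\cite{hu2025} extended the model to population network games (PNGs). Their main result \cite[Theorem~4]{hu2025} says that policies converge to the unique quantal response equilibrium (QRE) in weighted zero-sum PNGs, and to a compact connected set of QRE in weighted potential PNGs.

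Their proof, the only one we know of, has many stages. It derives a continuity equation for the regret distribution, approximates the mean dynamics by moment closure, and shows that the variance vanishes. It then identifies the limit equation with smooth Q-learning and imports one convergence theorem for each class of games \cite{lps2021,lp2021}. Finally, it returns to the original system through Thieme's theorem on asymptotically autonomous equations \cite{thieme1992}. To conclude from that theorem, one must also know that the equilibria are isolated and form no cyclic chain. This suggests a question: \emph{is there one elementary argument that proves convergence in both classes, directly for the heterogeneous system?}

\emph{\textbf{Our model.}}
We keep the setting of \cite{hu2025}, with an arbitrary graph, arbitrary finite action sets, arbitrary positive weights and any temperature. Populations may be finite or continua. The zero-sum or potential condition is imposed only on the game as a whole. Time may be continuous, as in the analysis of \cite{hu2025}, or discrete, as in its algorithm.

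\emph{\textbf{Our Approach \& Contributions.}}
We follow a single finite-dimensional quantity, the time average $y$ of the mean policies. Theorem~\ref{thm:average} shows that $y$ moves toward its own logit response, up to an integrable error that contains all the heterogeneity. In a potential game, the payoff gain in any direction is the derivative of the potential. Lemma~\ref{lem:work} observes that we need this property only in the direction of the logit response, and that in this direction zero-sum games have it too. The two convergence proofs thereby become one.

Several ingredients come from earlier work. Hart and Mas-Colell \cite{hart2001} observed that smooth fictitious play \cite{fl1995} is a regret-based rule, and Theorem~\ref{thm:average} is a population form of that observation. The function $L$ in our proof is, up to sign and scale, the Lyapunov function used in each class by Hofbauer and Sandholm \cite{hs2002} and Hofbauer and Hopkins \cite{hh2005}; its log-sum-exp part is studied separately in \cite{faizal2024}. Shamma and Arslan \cite{sa2004} gave a unified treatment of two-player continuous-time fictitious play. Our uniqueness step is the standard monotonicity argument; see, e.g., \cite[Proposition~2.1]{ma2026}. For smooth fictitious play, heterogeneous beliefs have been handled by stochastic approximation \cite{ft2011}, and by moment closure with Thieme's theorem \cite{hsp2023}. What we add is the reduction of both classes to one identity, and its integration along the actual trajectory, so that no result has to be transferred from a limit equation.

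The resulting proof has three features.
\begin{itemize}
\item It needs no partial differential equation, moment approximation, invariance principle or convergence theorem for other dynamics.
\item One computation covers both classes of games and both models of time.
\item It requires no prior knowledge of the equilibria. Their existence is a by-product, and their isolation is never needed.
\end{itemize}

\section{Preliminaries}

We first fix notation for the games and the learning rule.

\subsection{Population Network Games}

The populations are the vertices $V=\{1,\dots,n\}$ of a graph. Population $i$ has a set $V_i$ of neighbors, a finite action set $S_i$, and a simplex $\Delta_i\subset\mathbb{R}^{S_i}$ of policies. Put $\Delta=\prod_i\Delta_i$. Given payoff matrices $A_{ij}$, the vector of payoffs to the actions of population $i$ at a profile $p\in\Delta$ is\footnote{Some formulas of \cite{hu2025} have $1/|V_j|$ in place of $1/|V_i|$. We use only that $u_i$ is linear, so either convention may be adopted throughout.}
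\[
u_i(p)=\frac{1}{|V_i|}\sum_{j\in V_i}A_{ij}p_j .
\]
The agents $k$ of each population form a probability space, with expectation $\E_k$. At time $t\ge1$, agent $k$ of population $i$ plays $x_{ik}(t)\in\Delta_i$. The mean policies $\bar x_i=\E_k x_{ik}$ form a profile $\bar x(t)\in\Delta$.

\subsection{Smooth Regret Matching}

Let $\sigma(z)_a=e^{z_a}/\sum_b e^{z_b}$ be the softmax function. It is Lipschitz, because its Jacobian $\operatorname{diag}(\sigma)-\sigma\sigma^\top$ is bounded. Write $z\equiv z'$ if $z-z'$ is a multiple of the all-ones vector $\one$. Then $z\equiv z'$ implies $\sigma(z)=\sigma(z')$, and $\ln\sigma(z)\equiv z$. Logarithms of vectors are taken entrywise.

The instantaneous regret of an agent is
\[
r_{ik}=u_i(\bar x)-\big(x_{ik}^\top u_i(\bar x)\big)\one .
\]
For a temperature parameter $\lambda\ge0$, its regret and policy are
\begin{align}
R_{ik}(t)&=\frac1t\Big(R_{ik}(1)+\int_1^t r_{ik}(s)\,ds\Big),\label{eq:R}\\
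x_{ik}(t)&=\sigma\big(\lambda R_{ik}(\hat t\,)\big).\label{eq:x}
\end{align}
In continuous time $\hat t=t$, and \eqref{eq:R} is the integrated form of $\dot R_{ik}=(r_{ik}-R_{ik})/t$. In discrete time $\hat t=\lfloor t\rfloor$, so policies are constant within each round and \eqref{eq:R} is an arithmetic mean at integer times. In that case, derivatives below are taken at non-integer times.

The continuity equation of \cite{hu2025} transports regrets along \eqref{eq:R} with the population mean $\E_k r_{ik}$ in place of $r_{ik}$. We allow either version, since both satisfy $r_{ik}\equiv u_i(\bar x)$.

The initial regrets may have any distribution with $\E_k|R_{ik}(1)|<\infty$. This includes the setting of \cite{hu2025}, whose analysis uses their mean and variance. The Appendix, which the main proof does not use, removes this condition as well.

\section{Modelling Regret Dynamics by Time Averages}

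In this section we reduce the system to one equation on $\Delta$. Define the logit response $B:\Delta\to\Delta$, and the direction toward it, by
\[
B_i(p)=\sigma\big(\lambda u_i(p)\big),\qquad v(p)=B(p)-p .
\]
The time average of play is the continuous path
\[
y(t)=\frac1t\Big(\bar x(1)+\int_1^t\bar x(s)\,ds\Big)\in\Delta .
\]
It satisfies $t\dot y=\bar x-y$, and so $\dot y=O(1/t)$.

\begin{theorem}[Time-Average Dynamics]\label{thm:average}
In any PNG there is a constant $C$ such that, for all agents and all $t\ge1$,
\begin{equation}\label{eq:agent}
\big|x_{ik}(t)-B_i(y(t))\big|\le C\,\frac{1+|R_{ik}(1)|}{t}.
\end{equation}
Consequently $\bar x=B(y)+O(1/t)$, that is,
\begin{equation}\label{eq:y}
t\dot y=v(y)+O(1/t).
\end{equation}
\end{theorem}

\begin{proof}
Since $r_{ik}\equiv u_i(\bar x)$ and $u_i$ is linear, \eqref{eq:R} gives
\[
R_{ik}(t)\equiv u_i(y(t))+\frac{R_{ik}(1)-u_i(\bar x(1))}{t}.
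\]
Evaluate this at $\hat t$ and insert it in \eqref{eq:x}. As $\sigma$ is Lipschitz, $\hat t\ge t/2$ and $y(\hat t\,)=y(t)+O(1/t)$, we obtain \eqref{eq:agent}. Averaging over $k$ gives \eqref{eq:y}.
\end{proof}

Two remarks relate this to \cite{hu2025}. First, Algorithm~1 there starts from arbitrary policies, and its average omits the initial regret and the latest round. Instantaneous regrets are bounded, so this changes the argument of $\sigma$ by $O((1+|R_{ik}(1)|)/t)$, and Theorem~\ref{thm:average} still holds. Second, in the continuity-equation version the integral in \eqref{eq:R} is the same for all agents of a population. Hence $\operatorname{Var}R_{ik}(t)=t^{-2}\operatorname{Var}R_{ik}(1)$, which recovers the variance decay of \cite[Theorem~3]{hu2025}.

\section{Convergence Analysis in Weighted Zero-Sum and Potential Games}

We recall the two classes of games and the equilibrium concept, and then prove the convergence theorem.

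\begin{definition}[Weighted Zero-Sum PNG]
A PNG is weighted zero-sum if, for some $\omega_1,\dots,\omega_n>0$,
\[
\sum_{i\in V}\omega_i\,p_i^\top u_i(p)=0\qquad\text{for all }p\in\Delta .
\]
\end{definition}

\begin{definition}[Weighted Potential PNG]
A PNG is weighted potential if, for some $\omega_1,\dots,\omega_n>0$ and some $U:\Delta\to\mathbb{R}$,
\begin{equation}\label{eq:pot}
U(q_i,p_{-i})-U(p)=\omega_i\,(q_i-p_i)^\top u_i(p)
\end{equation}
for all $i\in V$, $p\in\Delta$ and $q_i\in\Delta_i$. (These $\omega_i$ are the reciprocals of the weights in \cite{hu2025}.)
\end{definition}

\begin{definition}[QRE \cite{mp1995}]
A QRE is a profile $p\in\Delta$ with $B(p)=p$. It represents the state in which every agent of population $i$ plays $p_i$.
\end{definition}

\begin{theorem}[Convergence to QRE]\label{thm:main}
Consider smooth regret matching, in continuous or discrete time, in a weighted zero-sum or weighted potential PNG. There is a nonempty compact connected set $\Omega$ of QRE with the following property. For every choice of one agent $k_i$ from each population, the profile $(x_{ik_i}(t))_{i\in V}$ converges to $\Omega$ and has $\Omega$ as its set of limit points. The same is true of $\bar x(t)$.

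In the weighted zero-sum case the game has exactly one QRE $p^*$, and so $x_{ik}(t)\to p_i^*$ for every agent.
\end{theorem}

\begin{proof}
Put $\langle p,q\rangle=\sum_i\omega_i\,p_i^\top q_i$, with norm $\|\cdot\|$, and let $M$ be the linear map $Mp=(\lambda u_i(p))_{i\in V}$. Write $Df(p)[h]$ for the derivative of $f$ at $p$ in the direction $h$. Call $h$ \emph{tangent} if the entries of each block $h_i$ sum to zero. Differences of profiles are tangent.

\smallskip
(1) \textbf{An Elementary Inequality.}
For $a,b\in(0,1]$ we have $(a-b)^2\le(a-b)(\ln a-\ln b)$, since $\ln$ has slope at least $1$ there. Let $p,q\in\Delta$, where $q$ has positive entries. Summing over the entries of $B(p)$ and $q$, with the weights $\omega_i$, gives
\begin{equation}\label{eq:log}
\|B(p)-q\|^2\le\langle B(p)-q,\;Mp-\ln q\rangle .
\end{equation}
Here we replaced $\ln B(p)$ by $Mp$, which is allowed because $\ln B_i(p)\equiv(Mp)_i$ and $B(p)-q$ is tangent.

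\smallskip
(2) \textbf{One Identity for Both Classes.}

\begin{lemma}\label{lem:work}
In either class of games there is a smooth function $W$ on $\prod_i\mathbb{R}^{S_i}$ such that
\[
DW(p)[v(p)]=\langle v(p),Mp\rangle\qquad\text{for all }p\in\Delta .
\]
\end{lemma}

In a potential game, \eqref{eq:pot} shows that $U$ is affine in each block. It therefore equals the multilinear polynomial determined by its values at pure profiles. Take $W=\lambda U$. Differentiating \eqref{eq:pot} in $q_i$ and summing over $i$ gives $DW(p)[h]=\langle h,Mp\rangle$ for every tangent $h$.

In a zero-sum game, take
\[
W(p)=-\sum_{i\in V}\omega_i\ln\sum_{a\in S_i}e^{(Mp)_{ia}} .
\]
With $b=B(p)$, the chain rule gives $DW(p)[h]=-\langle b,Mh\rangle$. The zero-sum condition gives $\langle b,Mb\rangle=0=\langle p,Mp\rangle$, so
\[
DW(p)[b-p]=\langle b,Mp\rangle-\langle b,Mb\rangle=\langle b-p,Mp\rangle .
\]
This proves the lemma.

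\smallskip
(3) \textbf{Integration along the Trajectory.}
Let
\[
L(p)=W(p)-\langle p,\ln p\rangle ,
\]
which is bounded on $\Delta$ (with $0\ln0=0$). At a profile $p$ with positive entries, Lemma~\ref{lem:work} and \eqref{eq:log} with $q=p$ give
\begin{equation}\label{eq:L}
DL(p)[v(p)]=\langle v(p),Mp-\ln p\rangle\ge\|v(p)\|^2 .
\end{equation}

The entries of $t\,y(t)$ are nondecreasing, and they are eventually positive because softmax policies are. Hence $\ln y(t)=O(\ln t)$ as $t\to\infty$, and the gradient of $L$ at $y(t)$ is also $O(\ln t)$. Put $g(t)=\|v(y(t))\|^2$. By \eqref{eq:y} and \eqref{eq:L}, for a constant $C'$ and all large $t$,
\[
\frac{d}{dt}L(y(t))\ge\frac{g(t)}{t}-\frac{C'\ln t}{t^2}.
\]
Since $L$ is bounded and the last term is integrable,
\begin{equation}\label{eq:int}
\int_1^\infty\frac{g(t)}{t}\,dt<\infty .
\end{equation}

We finish as in Barbalat's lemma. Since $v$ is smooth and $\dot y=O(1/t)$, we have $\dot g=O(1/t)$. The derivative of $g^2$ is thus $O(g/t)$, which is integrable by \eqref{eq:int}. So $g$ has a limit, and \eqref{eq:int} forces it to be zero. That is, $v(y(t))\to0$.

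\smallskip
(4) \textbf{The Limit Set.}
The limit points of $y$ form the set
\[
\Omega=\bigcap_{T\ge1}\overline{y([T,\infty))}.
\]
As a decreasing intersection of nonempty compact connected sets, $\Omega$ is nonempty, compact and connected. By compactness, $y(t)$ converges to $\Omega$. By Step~(3), $v$ vanishes on $\Omega$, so $\Omega$ consists of QRE. Theorem~\ref{thm:average} and Step~(3) give $x_{ik}(t)-y_i(t)\to0$ for every agent, and $\bar x(t)-y(t)\to0$. This proves the first assertion, and in particular a QRE exists.

Finally, let $p$ and $q$ be QRE of a weighted zero-sum PNG. The quadratic form $Q(z)=\langle z,Mz\rangle$ vanishes on $\Delta$. Since $B(p)=p$ and $\ln q_i\equiv(Mq)_i$, inequality \eqref{eq:log} and the parallelogram law give
\begin{align*}
\|p-q\|^2&\le Q(p-q)\\
&=2Q(p)+2Q(q)-4Q\big(\tfrac{p+q}{2}\big)=0 .
\end{align*}
Hence the QRE is unique, and $\Omega$ is that single point.
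\end{proof}

\section{Discussion}

We have derived the convergence theorem of \cite{hu2025} from the integrated regret update, a scalar inequality and one identity. Theorem~\ref{thm:average} takes the place of the continuity equation, the moment closure and the variance equation. Lemma~\ref{lem:work} and inequality \eqref{eq:log} take the place of the two convergence theorems for smooth Q-learning. In particular, the zero-sum argument of \cite{lps2021} measures the divergence from a QRE whose existence must be established first, whereas $L$ refers to no equilibrium. The integrability of $t^{-2}\ln t$ takes the place of Thieme's theorem.

The proof also separates the roles of the hypotheses. Heterogeneity disappears in every PNG, because each agent's initial regret carries weight $1/t$ and the remaining feedback is shared. The class of the game matters only in Lemma~\ref{lem:work} and in the uniqueness step. The first assertion of Theorem~\ref{thm:main} therefore holds in any PNG that admits a function $W$ as in that lemma. The argument does not tell which equilibria a potential game selects, a question that \cite{hu2025} explores by simulation.

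\begin{thebibliography}{99}

\bibitem{hart2000}
S.~Hart and A.~Mas-Colell, ``A simple adaptive procedure leading to correlated equilibrium,'' \emph{Econometrica}, vol.~68, no.~5, pp.~1127--1150, 2000.

\bibitem{wang2022}
Z.~Wang, C.~Mu, S.~Hu, C.~Chu, and X.~Li, ``Modelling the dynamics of regret minimization in large agent populations: A master equation approach,'' in \emph{Proc.\ IJCAI}, 2022.

\bibitem{hu2025}
D.~Hu, S.~Hu, C.~Mu, S.~Fan, C.~Chu, J.~Liu, and Z.~Wang, ``Regret minimization in population network games: Vanishing heterogeneity and convergence to equilibria,'' arXiv:2507.17183, 2025.

\bibitem{lps2021}
S.~Leonardos, G.~Piliouras, and K.~Spendlove, ``Exploration-exploitation in multi-agent competition: Convergence with bounded rationality,'' in \emph{Advances in Neural Information Processing Systems}, vol.~34, 2021, pp.~26318--26331.

\bibitem{lp2021}
S.~Leonardos and G.~Piliouras, ``Exploration-exploitation in multi-agent learning: Catastrophe theory meets game theory,'' in \emph{Proc.\ AAAI}, vol.~35, 2021, pp.~11263--11271.

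\bibitem{thieme1992}
H.~R. Thieme, ``Convergence results and a Poincar\'e--Bendixson trichotomy for asymptotically autonomous differential equations,'' \emph{J.\ Math.\ Biol.}, vol.~30, no.~7, 1992.

\bibitem{hart2001}
S.~Hart and A.~Mas-Colell, ``A general class of adaptive strategies,'' \emph{J.\ Econ.\ Theory}, vol.~98, pp.~26--54, 2001.

\bibitem{fl1995}
D.~Fudenberg and D.~K. Levine, ``Consistency and cautious fictitious play,'' \emph{J.\ Econ.\ Dyn.\ Control}, vol.~19, pp.~1065--1089, 1995.

\bibitem{hs2002}
J.~Hofbauer and W.~H. Sandholm, ``On the global convergence of stochastic fictitious play,'' \emph{Econometrica}, vol.~70, no.~6, pp.~2265--2294, 2002.

\bibitem{hh2005}
J.~Hofbauer and E.~Hopkins, ``Learning in perturbed asymmetric games,'' \emph{Games Econ.\ Behav.}, vol.~52, pp.~133--152, 2005.

\bibitem{faizal2024}
F.~Z. Faizal, A.~Ozdaglar, and M.~J. Wainwright, ``Finite-sample guarantees for best-response learning dynamics in zero-sum matrix games,'' arXiv:2407.20128, 2024.

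\bibitem{sa2004}
J.~S. Shamma and G.~Arslan, ``Unified convergence proofs of continuous-time fictitious play,'' \emph{IEEE Trans.\ Autom.\ Control}, vol.~49, no.~7, 2004.

\bibitem{ma2026}
Z.~Ma, ``Last-iterate convergence of policy dynamics in zero-sum networked separable Markov games,'' arXiv:2609.08823, 2026.

\bibitem{ft2011}
D.~Fudenberg and S.~Takahashi, ``Heterogeneous beliefs and local information in stochastic fictitious play,'' \emph{Games Econ.\ Behav.}, vol.~71, no.~1, pp.~100--120, 2011.

\bibitem{hsp2023}
S.~Hu, H.~Soh, and G.~Piliouras, ``Heterogeneous beliefs and multi-population learning in network games,'' arXiv:2301.04929, 2023.

\bibitem{mp1995}
R.~D. McKelvey and T.~R. Palfrey, ``Quantal response equilibria for normal form games,'' \emph{Games Econ.\ Behav.}, vol.~10, no.~1, pp.~6--38, 1995.

\bibitem{benaim1999}
M.~Bena\"im, ``Dynamics of stochastic approximation algorithms,'' in \emph{S\'eminaire de Probabilit\'es XXXIII}, Lecture Notes in Math., vol.~1709. Springer, 1999, pp.~1--68.

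\bibitem{sard1942}
A.~Sard, ``The measure of the critical values of differentiable maps,'' \emph{Bull.\ Amer.\ Math.\ Soc.}, vol.~48, pp.~883--890, 1942.

\end{thebibliography}

\appendices
\section{Initial Regrets without a Mean}

Theorem~\ref{thm:main} remains true when the initial regrets have no finite mean, a case outside the moment analysis of \cite{hu2025}. We use a standard level-crossing argument \cite{benaim1999,hs2002} and Sard's theorem \cite{sard1942}: the critical values of a $C^\infty$ real function on an open subset of a Euclidean space form a set of measure zero.

The bound \eqref{eq:agent} uses no moment condition. Policies are bounded, so dominated convergence gives $\bar x-B(y)\to0$, that is, $t\dot y=v(y)+o(1)$. Only Step~(3) needs a new proof.

The entries of $B$ have a lower bound $2c>0$ on $\Delta$. Hence every entry of $\bar x$, and of its time average $y$, has lower limit at least $2c$. So $y(t)$ eventually stays in the compact set $K$ of profiles whose entries are all at least $c$. The gradient of $L$ is bounded on $K$. With $\ell(\tau)=L(y(e^\tau))$ and $\gamma(\tau)=g(e^\tau)$, inequality \eqref{eq:L} gives
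\begin{equation}\label{eq:app}
\ell'(\tau)\ge\gamma(\tau)-o(1).
\end{equation}

Let $Z\subset K$ be the set of QRE. The compact set $L(Z)$ contains no interval. In the zero-sum case, this is because $Z$ has at most one point, by the computation that ends Step~(4). In the potential case, $DL(p)[h]=\langle h,Mp-\ln p\rangle=0$ for every $p\in Z$ and every tangent $h$. The claim then follows from Sard's theorem for $L$ on the relative interior of $\Delta$.

Suppose that $\liminf\ell<\limsup\ell$. Choose $\alpha<\beta$ strictly between these two values, with $[\alpha,\beta]$ disjoint from $L(Z)$. On the compact set $K\cap L^{-1}([\alpha,\beta])$, the function $\|v\|^2$ has a positive lower bound. By \eqref{eq:app}, at large times $\ell'>0$ whenever $\ell\in[\alpha,\beta]$. Then $\ell$ can no longer descend from $\beta$ to $\alpha$, which is a contradiction.

Thus $\ell$ converges, and \eqref{eq:app} gives $\int_\tau^{\tau+1}\gamma(s)\,ds\to0$. The function $\gamma$ is nonnegative, and it is Lipschitz because $\dot g=O(1/t)$. Hence $\gamma\to0$, and Step~(4) applies unchanged.\hfill$\square$

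\end{document}
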